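# A short convergence proof for the trust-region proximal method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the convergence theorem for TRIP, the trust-region proximal method of Kim, Sra and Dhillon. The original proof appeals to a general theorem on nonsmooth trust-region methods. Ours uses two convexity inequalities and one potential function. It needs neither a Lipschitz gradient nor a bounded level set, and the same inequalities give the $O(1/r)$ rate. The theorem is false for the pseudo-code exactly as printed, which does not enforce two properties of the reference iterates that the original analysis uses. We prove it with these properties made explicit, and show by examples that neither can be omitted.

## 1. Introduction

Consider the problem

$$\min_{w\in\mathbb R^n}\quad \Phi(w)=L(w)+R(w),\tag{1.1}$$

with $L,R:\mathbb R^n\to\mathbb R$ convex and $L$ continuously differentiable. Kim, Sra and Dhillon [12] designed TRIP for large instances of (1.1). The method alternates between a *null phase* of proximal gradient steps and a *monotonic phase* of trust-region (TR) steps. It records its progress in a sequence of *reference iterates* $w^r$. Their main theorem [12, Theorem 3.4] says that every limit point of this sequence is first-order critical. A companion result [12, Theorem 3.5] gives the rate $O(1/r)$.

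We prove the main theorem by comparing the iterates with one fixed point. If a limit point $w^*$ is not optimal, some $z$ has a smaller value. Near $w^*$, a step towards $z$ decreases the model in proportion to its length. This traps the iterates near $w^*$ and keeps the radius away from zero, which is impossible when $\Phi(w^r)$ converges.

The statement needs a correction. The analysis in [12] treats the reference values as decreasing, and each change of reference as passing the ratio test. The printed pseudo-code guarantees neither, and it can have non-critical limit points (§4.1). We prove the theorem for the sequence that the analysis describes (§3.2), with no added assumption on $L$ or $R$.

The proof is (i) *self-contained*, since it invokes no TR theorem; (ii) *elementary*, since it uses no stationarity measure, generalized directional derivative or limit of subgradients; and (iii) *uniform*, since it handles any interleaving of the two phases.

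## 2. Related Work & Background

The proof in [12] verifies five conditions on the objective and the model, and then cites Conn, Gould and Toint [8, Theorem 11.2.5]. That theorem contains the convergence argument. It concerns regular, locally Lipschitz functions and builds on work of Dennis, Li and Tapia [10].

Later analyses also work with subgradients or a stationarity measure. Apkarian, Noll and Ravanbod [2] assume a bounded level set and take limits of aggregate subgradients along several kinds of subsequence. Burke and Engle [6] use Cauchy steps and epi-convergence. Proximal TR methods [3, 4, 9] use a measure built from the proximal gradient step, together with a quadratic bound on the model error. Antil [1] first shows that his measure has lower limit zero, and then uses its Lipschitz continuity to obtain a limit. These works cover nonconvex problems. Our saving comes from the convexity already assumed in (1.1).

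The ingredients of our proof have precedents. Evaluating the model on a segment towards a better point is Nesterov's device [13], which [12] uses for the rate only. The closest recent work we know is by Sirotenko [14], who bounds the model decrease in terms of the function gap for twice differentiable convex objectives. Bounding the radius from below, and bounding distance travelled by decrease in value, are classical [8, Chapter 6]. We combine these ideas to treat limit points of (1.1) directly.

Returning to a reference point when relaxed steps fail to give sufficient decrease is the watchdog technique [7, 11]. Yuan [15] showed that TR methods which accept any decrease can have non-critical limit points.

### 2.1. The trust-region update

Fix $0<\eta_1\le\eta_2<1$, $0<\gamma_1\le\gamma_2<1$ and $\Delta_U>0$. Norms are Euclidean. A TR update starts from a point $w^r$, a radius $\Delta_r\in(0,\Delta_U]$ and a model $m_r$. It chooses a step with $\|s^r\|\le\Delta_r$ and forms

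$$p_r=\Phi(w^r)-m_r(s^r)>0,\qquad \rho_r=\frac{\Phi(w^r)-\Phi(w^r+s^r)}{p_r}.\tag{2.1}$$

If $\rho_r\ge\eta_1$, the step is accepted and $w^{r+1}=w^r+s^r$. Otherwise $w^{r+1}=w^r$. From the radius rule [12, (2.2)], with growth capped at $\Delta_U$, we need only

$$\gamma_1\Delta_r\le\Delta_{r+1}\le\Delta_U,\qquad
\begin{cases}\Delta_{r+1}\le\gamma_2\Delta_r&\text{if }\rho_r<\eta_1,\\ \Delta_{r+1}\ge\Delta_r&\text{if }\rho_r\ge\eta_2.\end{cases}\tag{2.2}$$

## 3. TRIP and its Convergence

### 3.1. The model function

TRIP uses the model

$$m_r(s)=L(w^r)+\langle\nabla L(w^r),s\rangle+\tfrac12\alpha_r\|s\|^2+R(w^r+s).\tag{3.1}$$

The scalar $\alpha_r$ is a Barzilai–Borwein quotient clipped to $[\alpha_L,\alpha_U]$, and the monotonic phase may reduce it further. We use only $0<\alpha_r\le\alpha_U$.

Steps in the monotonic phase satisfy the descent condition [12, (3.11)],

$$p_r>\sigma\|g^r\|\min\{\Delta_L,\Delta_r\},\tag{3.2}$$

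where $\sigma\in(0,1)$, $\Delta_L>0$, and $g^r$ is the shortest vector in $\partial\Phi(w^r)=\nabla L(w^r)+\partial R(w^r)$. The subgradient inequality for $R$ gives $\Phi(w^r)-m_r(s)\le\|g^r\|\|s\|$. So with $\beta=\sigma\min\{1,\Delta_L/\Delta_U\}$, condition (3.2) implies

$$p_r\ge\beta\bigl(\Phi(w^r)-m_r(s)\bigr)\qquad\text{whenever }\|s\|\le\Delta_r.\tag{3.3}$$

We require only (3.3), for some fixed $\beta\in(0,1]$. This is the familiar fraction-of-optimal-decrease condition, and a minimizer of $m_r$ over the trust region always meets it. Other norms reduce to the Euclidean case by rescaling the radii and changing $\beta$.

### 3.2. The Algorithm

The null phase takes up to $\bar r$ steps, each minimizing the current model without constraint. If one of them improves on the reference value, it supplies the next reference iterate. Otherwise the monotonic phase takes over. Only the effect on the reference iterates matters here.

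**Definition 3.1** (Run). A *run* is an infinite sequence $(w^r,\Delta_r)_{r\ge0}$, with $0<\Delta_0\le\Delta_U$, in which each move $r\to r+1$ is of one of two kinds.

- A *monotonic move* is the update of §2.1 with a step satisfying (3.3). We put $\delta_r=\Delta_r$.
- A *null move* keeps the radius and passes to any point with $\Phi(w^{r+1})\le\Phi(w^r)$. We put $p_r=\Phi(w^r)-\min_s m_r(s)$ and $\delta_r=\Delta_U$.

A move of either kind is *successful* if

$$\Phi(w^r)-\Phi(w^{r+1})\ge\eta_1p_r.\tag{3.4}$$

For both kinds of move, the inequality in (3.3) holds whenever $\|s\|\le\delta_r$.

Two points separate the analysis in [12] from its pseudo-code.

1. The monotonic phase must start from the reference iterate, as it does in Definition 3.1. The pseudo-code starts it from the last null iterate, so reference values can increase.
2. Null moves should be successful. The pseudo-code accepts any decrease. Testing (3.4) needs no extra proximity operation, because the first null step from $w^r$ minimizes $m_r$.

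Both monotonicity and the ratio inequality are asserted for all reference iterates at the start of the proof of [12, Theorem 3.5]. They are also part of the TR scheme to which the proof of [12, Theorem 3.4] appeals.

### 3.3. Convergence Analysis

Both theorems rest on the following proposition.

**Proposition 3.2.** *Every run has these properties.*

*(1) If $\Phi(w^r)-\Phi(z)\ge e>0$ and $\|w^r-z\|\le D$, then*

$$p_r\ge\frac{\beta e}{2}\min\Bigl\{1,\ \frac{e}{\alpha_UD^2},\ \frac{\delta_r}{D}\Bigr\}.$$

*(2) If move $r$ is monotonic and $\|\nabla L(w^r+s^r)-\nabla L(w^r)\|\,\Delta_r\le(1-\eta_2)p_r$, then $\Delta_{r+1}\ge\Delta_r$.*

*Proof of (1).* Let $t$ be the displayed minimum and $s=t(z-w^r)$, so that $\|s\|\le\delta_r$. Convexity of $L$, and then of $\Phi$, gives

$$m_r(s)\le\Phi(w^r+s)+\tfrac12\alpha_Ut^2D^2\le\Phi(w^r)-te+\tfrac12te.$$

Hence $p_r\ge\beta te/2$ by (3.3).

*Proof of (2).* The regularizer cancels in the model error, so convexity of $L$ gives

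$$(1-\rho_r)p_r=\Phi(w^r+s^r)-m_r(s^r)\le\langle\nabla L(w^r+s^r)-\nabla L(w^r),s^r\rangle\le(1-\eta_2)p_r.$$

Thus $\rho_r\ge\eta_2$, and (2.2) applies. □

Case (a) below contains the corrected main theorem of [12]. Case (b) also allows the plain decrease test of the pseudo-code.

**Theorem 3.3** (Convergence). *Let $w^*$ be a limit point of the iterates $w^r$ of a run. Suppose that either*

*(a) all but finitely many null moves are successful, or*

*(b) the iterates are bounded and infinitely many moves are monotonic.*

*Then $w^*$ minimizes $\Phi$. Equivalently, $0\in\partial\Phi(w^*)$.*

*Proof.* The values $\Phi(w^r)$ are nonincreasing, so by continuity they are all at least $\Phi(w^*)$. Suppose that $\Phi(z)<\Phi(w^*)$ for some $z$. Let $B$ be a closed ball about $w^*$ of radius at least $\Delta_U$, chosen in case (b) to contain all the iterates. Apply Proposition 3.2(1) with $e=\Phi(w^*)-\Phi(z)$ and $D=\max_{w\in B}\|w-z\|$. Since $\delta_r\le\Delta_U$, we obtain a constant $c>0$ such that

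$$p_r\ge c\,\delta_r\qquad\text{whenever }w^r\in B.\tag{3.5}$$

*The iterates are trapped.* In case (a), put

$$V_r=\|w^r-w^*\|+\frac{\Phi(w^r)-\Phi(w^*)}{\eta_1c}.$$

Since $w^*$ is a limit point, $V_r<\Delta_U$ for some $r$ beyond all unsuccessful null moves. Then $w^r\in B$. Move $r$ is not null, since (3.4) and (3.5) would give $\Phi(w^{r+1})<\Phi(w^*)$. A rejected step leaves $V_r$ unchanged. An accepted step raises its first term by at most $\Delta_r$ and lowers its second by at least $\Delta_r$. So $V_{r+1}\le V_r<\Delta_U$. By induction, all later iterates lie in $B$ and all later moves are monotonic.

*The radius gives a contradiction.* In either case, after discarding finitely many moves, the iterates lie in $B$ and infinitely many moves are monotonic. Since $\nabla L$ is uniformly continuous on compact sets, there is $\varepsilon>0$ with

$$\|\nabla L(w+s)-\nabla L(w)\|\le(1-\eta_2)c\qquad\text{for }w\in B,\ \|s\|\le\varepsilon.$$

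By (3.5) and Proposition 3.2(2), a radius $\Delta_r\le\varepsilon$ is never reduced. Hence $\Delta_{r+1}\ge\min\{\Delta_r,\gamma_1\varepsilon\}$, and $\underline\Delta=\inf_r\Delta_r$ is positive. Each accepted monotonic step lowers $\Phi$ by at least $\eta_1c\underline\Delta$, so only finitely many are accepted. After that the radius never grows, and each of infinitely many rejections multiplies it by at most $\gamma_2<1$. This contradicts $\underline\Delta>0$. □

For the rate we assume, as the proof in [12] does, that the iterates stay within some distance $\xi$ of a minimizer. This holds if the initial level set is bounded.

**Theorem 3.4** (Convergence rate). *Let $w^*$ minimize $\Phi$, and let a run satisfy $\|w^r-w^*\|\le\xi$ for all $r$. Let $N_r$ count the successful null moves among the first $r$ moves. If $\nabla L$ is Lipschitz on bounded sets, let it count the successful monotonic moves too. Then there is a constant $C$ such that*

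$$\Phi(w^r)-\Phi(w^*)\le C/N_r\qquad\text{whenever }N_r\ge1.$$

*Proof.* The gaps $e_r=\Phi(w^r)-\Phi(w^*)$ are nonincreasing, and we need only consider indices with $e_r>0$. Proposition 3.2(1) with $z=w^*$ gives

$$p_r\ge\kappa e_r\min\{e_r,\delta_r\},\qquad \kappa=\frac\beta2\min\Bigl\{\frac1{e_0},\frac1{\alpha_U\xi^2},\frac1\xi\Bigr\}.\tag{3.6}$$

We claim that $\delta_r\ge ae_r$ at all counted moves, for some $a\in(0,1]$. For null moves, any $a\le\min\{1,\Delta_0/e_0\}$ works.

For monotonic moves, let $M>0$ be a Lipschitz constant of $\nabla L$ within distance $\xi+\Delta_U$ of $w^*$, and put $b=\min\{1,(1-\eta_2)\kappa/M\}$. If $\Delta_r\le be_r$, then (3.6) gives $M\Delta_r^2\le(1-\eta_2)p_r$, so the radius is not reduced, by Proposition 3.2(2). Thus every move satisfies $\Delta_{r+1}\ge\min\{\Delta_r,\gamma_1be_r\}$. Induction gives $\Delta_r\ge ae_r$ with $a=\min\{\Delta_0/e_0,\gamma_1b\}$.

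At each counted move, (3.4) and (3.6) now yield

$$\frac1{e_{r+1}}-\frac1{e_r}\ge\frac{e_r-e_{r+1}}{e_r^2}\ge\eta_1\kappa a.$$

The other moves do not decrease $1/e_r$. Summing gives $1/e_r\ge\eta_1\kappa aN_r$. □

The rate argument in [12] applies Nesterov's estimate for a model minimizer at every reference update. This is the case in which all moves are successful null moves. There $N_r=r$, and Theorem 3.4 needs no Lipschitz assumption. To count monotonic moves as well, continuous differentiability is not enough (§4.2). The least-squares and logistic losses studied in [12] have Lipschitz gradients.

## 4. Counterexamples

The proofs above do not depend on this section, which shows why the statements take the form they do. Throughout, $R=0$.

### 4.1. The printed pseudo-code

Write $x^k$ for the full sequence of iterates of [12, Algorithm 1].

**Example 4.1** (Plain decrease is not enough). Let $\bar r\ge2$ and $L(x)=\alpha_U(x_1^2+\frac34x_2^2)$. Start from $x^{-1}=(-1,-2)$ and $x^0=(1,1)$. Both Barzilai–Borwein quotients lie in $[\frac32\alpha_U,2\alpha_U]$, so they are clipped to $\alpha_U$. The null steps give

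$$x^k=\bigl((-1)^k,(-\tfrac12)^k\bigr).$$

Every step strictly decreases $L$, so the reference is always renewed and the monotonic phase never starts. The limit points $(\pm1,0)$ are not critical.

**Example 4.2** (Clipping is not the cause). We adapt the four-cycle of Burdakov, Dai and Huang [5]. On $\mathbb R$, let $L(x)=\frac12x^2+|x-\frac1{10}|$ outside $(0,\frac15)$, and interpolate $L'$ linearly inside. Then $L'(x)=x-1$ for $x\le0$ and $L'(x)=x+1$ for $x\ge\frac15$. The unique minimizer is $\frac1{11}$.

All secant slopes of $L'$ lie in $[1,11]$. If $\alpha_L\le1$ and $\alpha_U\ge11$, null steps are therefore secant steps for $L'=0$. From consecutive iterates $1,a$ with $a\in[\frac15,\frac14]$, the next four are

$$-1,\qquad-\frac{1-a}{3+a},\qquad1,\qquad\frac{1+a}{5+a}.$$

Starting from $a=\frac14$, the successive values of $a$ decrease strictly to $\sqrt5-2>\frac15$. We have $L(a)<\frac15$, while $L>\frac15$ at the three intermediate points. So every fourth step attains a new lowest value. For $\bar r\ge5$ the monotonic phase never starts, and no limit point is critical.

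**Example 4.3** (Returning to the reference is necessary). Let $L(x)=\frac32x^2$, $\bar r=2$, $\alpha_L=\alpha_U=1$, $\Delta_0=\Delta_L=\Delta_U=1$ and $\sigma=\eta_1=\eta_2=\frac12$. A null step maps $x$ to $-2x$.

A monotonic step from $\pm2$ goes to $\pm1$. Its predicted decrease lies in $[\frac{11}2,6]$ and its actual decrease is $\frac92$. It therefore satisfies (3.2), is accepted, and leaves the radius at $1$. From $x^0=-\frac12$ the pseudo-code produces

$$1,\ -2,\ -1,\ 2,\ 1,\ -2,\ -1,\ 2,\ \dots$$

and the reference iterates alternate between $-2$ and $2$. No null step passes even the plain decrease test, so strengthening that test would not help.

### 4.2. The rate without a Lipschitz gradient

**Example 4.4.** Use only monotonic moves ($\bar r=0$), with $\alpha_U=\Delta_L=\Delta_U=1$ and $\sigma=\eta_1=\eta_2=\frac12$. Halve the radius after a rejection and double it after an acceptance. For $i\ge0$ put

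$$g_i=4^{-i},\quad d_i=g_i/8,\quad n_i=32^i,\quad h_i=2^{-n_i}d_{i+1},\quad y_i=\sum_{j\ge i}(d_{j+1}-h_j).$$

Let $L$ be even with $L(0)=0$. Let $L'$ equal $g_{i+1}$ on $[y_{i+1},y_i-h_i]$, rise linearly to $g_i$ on $[y_i-h_i,y_i]$, and equal $1$ beyond $y_0$. Then $L$ is convex and continuously differentiable. Start at $y_0$ with radius $d_0$.

At $y_i$ with radius $\Delta\le d_i$, TRIP's step is $-\Delta$. Its predicted decrease lies in $[\frac{15}{16}g_i\Delta,\,g_i\Delta]$, so (3.2) holds. If $\Delta\ge2h_i$, the actual decrease is at most $\frac14g_i\Delta+\frac38g_ih_i\le\frac7{16}g_i\Delta$, and the step is rejected. At $\Delta=h_i$ the decrease is $\frac58g_ih_i$, and the step is accepted.

The next $n_i-1$ steps lie on a linear piece of $L$ and are accepted. They end at $y_{i+1}$ with radius $d_{i+1}$, so the pattern repeats. By then at least $32^i$ moves have been successful, while

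$$L(y_{i+1})\ge\tfrac12g_{i+2}d_{i+2}=16^{-i-3}.$$

The product of the gap and the number of successful moves is therefore unbounded.

## 5. Conclusions and Future Work

For the convex problem (1.1), comparison with a single better point replaces the general nonsmooth TR theory behind TRIP. The argument also identifies the safeguards that an implementation needs: test null moves by (3.4), and start the monotonic phase from the reference iterate.

Theorem 3.4 counts successful moves only. The radius rule lets the radius jump to $\Delta_U$, after which many rejections may follow. It would be useful to determine the sharp bound on the total number of trial steps under that rule.

## References

[1] Antil, H. Relative primal–dual gap certificates for operator-composite trust-region methods. arXiv:2609.27348, 2026.

[2] Apkarian, P., Noll, D., and Ravanbod, L. Nonsmooth bundle trust-region algorithm with applications to robust stability. *Set-Valued Var. Anal.*, 24:115–148, 2016.

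[3] Aravkin, A. Y., Baraldi, R., and Orban, D. A proximal quasi-Newton trust-region method for nonsmooth regularized optimization. arXiv:2103.15993, 2021.

[4] Baraldi, R. J. and Kouri, D. P. A proximal trust-region method for nonsmooth optimization with inexact function and gradient evaluations. *Math. Program.*, 201, 2023.

[5] Burdakov, O., Dai, Y.-H., and Huang, N. Stabilized Barzilai–Borwein method. arXiv:1907.06409, 2019.

[6] Burke, J. V. and Engle, A. Line search and trust-region methods for convex-composite optimization. arXiv:1806.05218, 2018.

[7] Chamberlain, R. M., Powell, M. J. D., Lemaréchal, C., and Pedersen, H. C. The watchdog technique for forcing convergence in algorithms for constrained optimization. *Math. Program. Study*, 16:1–17, 1982.

[8] Conn, A. R., Gould, N. I. M., and Toint, P. L. *Trust-Region Methods*. SIAM, 2000.

[9] Dao, M. N., Phan, H. M., and Roberts, L. Projected proximal gradient trust-region algorithm for nonsmooth optimization. arXiv:2501.04889, 2025.

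[10] Dennis, J. E., Li, S.-B. B., and Tapia, R. A. A unified approach to global convergence of trust region methods for nonsmooth optimization. *Math. Program.*, 68:319–346, 1995.

[11] Grippo, L. and Sciandrone, M. Nonmonotone globalization techniques for the Barzilai–Borwein gradient method. *Comput. Optim. Appl.*, 23:143–169, 2002.

[12] Kim, D., Sra, S., and Dhillon, I. A scalable trust-region algorithm with application to mixed-norm regression. In *ICML*, 2010.

[13] Nesterov, Y. Gradient methods for minimizing composite objective function. CORE Discussion Paper 2007/76, 2007.

[14] Sirotenko, C. On the universality of simple trust-region algorithms. arXiv:2607.19647, 2026.

[15] Yuan, Y. An example of non-convergence of trust region algorithms. In *Advances in Nonlinear Programming*. Kluwer, 1998.
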